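\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The complexity of location problems with cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Weber problem in which every distance, raised to a power $q\ge1$, is cut off at a value $C>0$. For $n$ points in $\R^k$, M\"uller, Sch\"obel and Schuhmacher reduce it to $O(n^k)$ ordinary Weber problems, and to $O(n^{k+1})$ of them if all values of $C$ are wanted. We show that for all $\ell_p$-norms and all polyhedral norms these subproblems, each of which takes at least linear time, can be avoided. Relative accuracy $\eps$ is reached in time $n^k\log^{O(1)}(n/\eps)$ for one cutoff value and in time $n^{k+1}\log^{O(1)}(n/\eps)$ for all of them together. The first bound also holds with weights and individual cutoffs.

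We further prove that under the Strong Exponential Time Hypothesis neither exponent can be lowered, in any dimension $k\ge2$, even for unweighted points, Euclidean distances and $q=1$.
\end{abstract}

\parindent 0cm
\parskip 0.5em

\section{Introduction}

Let $\cA\subseteq\R^k$ be a set of $n$ points, let $\|\cdot\|$ be a norm, and let $q\ge1$ and $C>0$. This paper is about the time needed to solve
\begin{equation}\label{eq:problem}
 \min_{x\in\R^k}\ \sum_{a\in\cA}\min\{\|x-a\|^q,C\}.
\end{equation}
This is the Weber (or barycenter) problem, modified so that no point pays more than $C$. The cutoff protects the solution against outliers, but the objective function is no longer convex.

The standard approach goes back to Drezner, Mehrez and Wesolowsky \cite{DMW91}. It lists the subsets of $\cA$ that can be cut out by a ball of radius $C^{1/q}$ and solves a Weber problem for each of them. If a Weber problem takes time $h(n)$, M\"uller, Sch\"obel and Schuhmacher \cite{MSS22} obtain in this way the bound $O(n^kh(n))$ for one value of $C$, and the bound $O(n^{k+1}h(n))$ for all $C>0$. Since $h(n)=\Omega(n)$, these bounds are at least cubic and quartic in the plane.

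Our first result replaces the factor $h(n)$ in both bounds by a power of $\log(n/\eps)$, where $\eps$ is the relative accuracy. It holds for all $\ell_p$-norms, all polyhedral norms and all $q\ge1$. In particular, the planar Euclidean problem can be solved in nearly quadratic time. The idea is to represent a whole Weber subproblem by one polynomial of logarithmic degree, which is cheap to update when a point enters or leaves the subset.

Our second result is that no further power of $n$ can be saved, unless the Strong Exponential Time Hypothesis (SETH) fails. We prove this for the classical case: distinct points, no weights, Euclidean distances and $q=1$. Under SETH the exponents of this problem are therefore exactly $k$ for one cutoff value and $k+1$ for all cutoff values.

We proceed as follows. Section~\ref{sec:problems} defines the problems and reviews what is known. Section~\ref{sec:local} provides two tools, which we combine in Section~\ref{sec:fixed} to solve the problem for fixed cutoffs. Section~\ref{sec:allC} treats all values of $C$ at once. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:outlook} discusses what remains open.

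\section{Variants of the barycenter problem and known results}\label{sec:problems}

The dimension $k\ge2$, the norm and the exponent $q$ are fixed, and the constants in $O(\cdot)$ may depend on them. We write $|\cdot|$ for the Euclidean norm. For $0<\eps<1$, an \emph{$\eps$-solution} of a minimization problem is a point whose value is at most $1+\eps$ times the optimum. The algorithms are stated for a real RAM that can also take real powers and compute $\lfloor\log_2(\cdot)\rfloor$. Bit complexity is addressed at the end of Section~\ref{sec:allC}.

\subsubsection*{(Bar) and (Bar$_C$): The barycenter problem without and with cutoff}

We use the notation of \cite{MSS22}. Problem (Bar) is to minimize $f(x)=\sum_{a\in\cA}\|x-a\|^q$, and $\cZ^*$ is its optimal value. Problem (Bar$_C$) is \eqref{eq:problem}. Its objective function is $f_C$ and its optimal value is $g(C)$. The result that we improve is the following.

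\begin{theo}[{\cite[Sections 3 and 6]{MSS22}}]\label{thm:known}
If {\rm(Bar)} can be solved in time $h(n)$, then {\rm(Bar$_C$)} can be solved in time $O(n^kh(n))$. The whole function $g$ can be computed by solving $O(n)$ problems of type {\rm(Bar$_C$)}.
\end{theo}

Even in the Euclidean plane, (Bar) is not solvable by radicals \cite{Baj88}, so in general $h(n)$ refers to a prescribed accuracy. For $\ell_2$ and $q=1$ an $\eps$-solution of (Bar) can be found in time $O(n\log^3(n/\eps))$ \cite{CLM16}.

The variant (Bar$_{C,\alpha}$) of \cite{MSS22} also permits an empty barycenter at cost $\alpha nC$. Its optimal value is $\min\{g(C),\alpha nC\}$, so our algorithms solve it as well.

\subsubsection*{(Lim): Weights and individual cutoffs}

For $\cA=\{a_1,\dots,a_n\}$, weights $w_i>0$ and cutoffs $C_i>0$, the problem with limited distances of \cite{DMW91} is
\begin{equation}\label{lim}
 \min_{x\in\R^k}F(x):=\sum_{i=1}^n w_i\min\{\|x-a_i\|^q,C_i\}.\tag{Lim}
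\end{equation}
The enumeration of \cite{DMW91} was corrected in \cite{AHL12} and \cite{Ven20}. Righini \cite{Rig22} lists all regions of the planar arrangement of circles in time $O(n^2\log n)$, including degenerate cases. This still leaves $O(n^2)$ Weber problems to be solved.

The closest earlier result is for squared Euclidean distances. There a subproblem is a quadratic function that can be updated in constant time, and Liu and Jiang \cite{LJ19} obtain total time $O(n^2\log n)$ in the plane. We extend this updating idea to costs that are not polynomials. To do so we add up local Taylor expansions, as is done in the fast multipole method \cite{GR87}. Vigneron's scheme for general sums of algebraic functions \cite{Vig14} takes time polynomial in $1/\eps$, whereas ours is polynomial in $\log(1/\eps)$.

\section{Exploiting the local structure of the distance function}\label{sec:local}

For a finite set $\cN\subseteq\R^k$, an \emph{$\cN$-polytope} is a bounded set $\{y:\langle u,y\rangle\le b_u\text{ for all }u\in\cN\}$. An intersection of $\cN$-polytopes is described by the smallest right-hand side for each $u\in\cN$.

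\begin{de}
The function $\|\cdot\|^q$ has \emph{property {\rm(T)}} if there is a finite set $\cN$ with the following property. For every $0<\eta<\frac12$ one can compute, in time $\log^{O(1)}(1/\eta)$, a table of $\cN$-polytopes $B_j$ and polynomials $P_j$ such that
\begin{itemize}
\item[(i)] the $B_j$ cover the unit ball and lie in a ball whose radius does not depend on $\eta$,
\item[(ii)] $\|y\|^q\le P_j(y)\le\|y\|^q+\eta$ for all $y\in B_j$.
\end{itemize}
\end{de}

Polynomials are stored densely, so the degrees and the length of the table are $\log^{O(1)}(1/\eta)$.

\begin{lemma}\label{lem:T}
Property {\rm(T)} holds for all $q\ge1$ if the norm is polyhedral or an $\ell_p$-norm, $1\le p\le\infty$.
\end{lemma}

\begin{proof}
Let first $p<\infty$, and put $\tau=\eta/(4qk^q)$ and $\theta=\sin(\pi/(4p))$. Cover $[\tau,1]$ by $O(\log(1/\eta))$ intervals of the form $[c-\theta c/2,\,c+\theta c/2]\cap[\tau,1]$ with $c\in[\tau,1]$. These intervals, their negatives and $[-\tau,\tau]$ cover $[-1,1]$. The $B_j$ are the $k$-fold products of such intervals.

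Fix one of these boxes, and let $I$ be the set of coordinates whose interval is not $[-\tau,\tau]$. By symmetry we may assume that they are positive. Setting the other coordinates to zero changes $\|y\|^q$ by at most $qk^{q-1}\cdot k\tau=\eta/4$. If $I$ is empty we take $P_j=\eta/2$. Otherwise consider
\[
 \phi(z)=\Big(\sum_{i\in I}z_i^p\Big)^{q/p}\qquad\text{on the complex polydisc }|z_i-c_i|\le\theta c_i,\ i\in I.
\]
There $|\arg z_i^p|\le\pi/4$, so the sum has positive real part. Hence $\phi$ is holomorphic and $|\phi|\le(2k)^q$. The box lies in the polydisc with half these radii. By Cauchy's estimate on complex lines through $c$, the Taylor polynomial of degree $D$ at $c$ has error at most $(2k)^q2^{-D}$ on the box. This is at most $\eta/4$ for some $D=O(\log(1/\eta))$, and we obtain $P_j$ by adding $\eta/2$. The coefficients are computed from binomial series in time $D^{O(1)}$.

Now let $\|y\|=\max_{e\in E}\langle e,y\rangle$ with $E$ finite, which includes $p=\infty$. On the cone where $e$ attains the maximum, $\|y\|^q=\langle e,y\rangle^q$. We apply the one-dimensional case of the construction to the variable $\langle e,y\rangle\in[0,1]$.
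\end{proof}

We also need a standard fact from real algebraic geometry \cite[Chapters 5 and 11]{BPR06}. Suppose that we are given $O(1)$ polynomials of degree at most $D$ in $O(1)$ variables. Then $D^{O(1)}$ operations suffice to decide a first-order sentence of bounded length about them, and to compute a cylindrical algebraic decomposition adapted to them, with a description and a sample point of every cell. The coefficients may involve $O(1)$ infinitesimals. We call these \emph{small computations}.

The next lemma visits all cells of an arrangement by changing one sign at a time. It needs no general position. The proof combines the sample point argument of \cite[Chapter 13]{BPR06} with a sweep along curves.

\begin{lemma}\label{lem:walk}
Let $m\ge2$ be fixed, and let $P_1,\dots,P_N$ be real polynomials of degree at most $D$ in $m$ variables, $N,D\ge2$. In time $N^mD^{O(1)}\log N$ one can generate a sequence of subsets of $\{1,\dots,N\}$ that starts at $\emptyset$, changes by one element in each step, and contains $J(z):=\{j:P_j(z)\le0\}$ for every $z\in\R^m$.
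\end{lemma}

\begin{proof}
Put $Q_j=P_j-\eta_j$ with $1\gg\eta_1\gg\dots\gg\eta_N>0$, and let $Z_I$ be the common zero set of the $Q_j$, $j\in I$. By Sard's theorem the critical values of $(P_j)_{j\in I}$ form a semi-algebraic null set. They therefore lie in the zero set of a nonzero polynomial, which our choice of the $\eta_j$ avoids. So $Z_I$ is empty for $|I|>m$, and otherwise it is empty or a manifold of dimension $m-|I|$. Each question asked below involves at most $m+1$ of the $Q_j$. It is answered by a small computation in which the $\eta_j$ are treated as infinitesimals.

Let $J$ be one of the finitely many sets $J(z)$. Since the $\eta_j$ are small, the set
\[
 K=\{y:\ Q_j(y)\le0\text{ for }j\in J,\ \ Q_j(y)\ge0\text{ for }j\notin J\}
\]
is nonempty. Choose $y\in K$ such that $I=\{j:Q_j(y)=0\}$ is maximal, and let $Z$ be the connected component of $Z_I$ through $y$. By maximality, no $Q_j$ with $j\notin I$ vanishes on $K\cap Z$. Thus $K\cap Z$ is open and closed in $Z$, and $Z\subseteq K$. For every $y'\in Z$ it follows that
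\begin{equation}\label{eq:visit}
 J=\{j:Q_j(y')<0\}\cup I'\qquad\text{for some }I'\subseteq I.
\end{equation}
It is therefore enough to visit the at most $2^m$ sets \eqref{eq:visit} for every $I$ with $|I|\le m$ and for one point $y'$ in each component of $Z_I$.

For $|I|\le m-1$ we compute sample points and evaluate all $N$ signs at each of them. We then walk to the required sets and back to $\emptyset$ in $O(N)$ steps. This takes time $N^mD^{O(1)}$ in total.

For $|I|=m$ write $I=I_0\cup\{j\}$. A cylindrical decomposition splits the curve $Z_{I_0}$ into $D^{O(1)}$ points and arcs, and each arc is parametrized by one of the coordinates. The points are treated as before. On an arc, the $Q_j$ with $j\notin I_0$ have $ND^{O(1)}$ zeros in total, and no two of them vanish at the same point. We sort these zeros, evaluate all signs at the first one, and then follow the arc. At each zero only one sign has to be updated. This takes time $ND^{O(1)}\log N$ for each of the $O(N^{m-1})$ sets $I_0$.
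\end{proof}

\section{Solving Bar$_C$ without Weber subproblems}\label{sec:fixed}

With Section~\ref{sec:allC} in mind, we allow all cutoffs in \eqref{lim} to be multiplied by a factor $t$. Put
\[
 F_t(y)=\sum_{i=1}^n w_i\min\{\|y-a_i\|^q,tC_i\},\qquad\Gamma=\sum_{i=1}^n w_iC_i,\qquad R_i=C_i^{1/q}.
\]
We consider two cases. Either $t=1$ is fixed and $m=k$, or $t\in(0,1]$ is an additional variable and $m=k+1$.

Take a table as in (T), and define $B_{ij}=a_i+R_iB_j$ and $P_{ij}(y)=C_iP_j((y-a_i)/R_i)$. Then
\begin{equation}\label{eq:scaled}
 \|y-a_i\|^q\le P_{ij}(y)\le\|y-a_i\|^q+\eta C_i\qquad\text{for }y\in B_{ij}.
\end{equation}
The \emph{tests} of the pair $(i,j)$ are the inequalities that define $B_{ij}$ and the inequality $P_{ij}(y)\le tC_i$. Given a set $J$ of tests, we call $i$ \emph{active} if all tests of some pair $(i,j)$ belong to $J$, and we denote the first such $j$ by $j(i)$. With $S$ the set of active indices, put
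\begin{equation}\label{eq:state}
 B=\bigcap_{i\in S}B_{i,j(i)},\qquad P=\sum_{i\in S}w_iP_{i,j(i)},\qquad s=\sum_{i\notin S}w_iC_i,\qquad\rho=\min_{i\in S}R_i.
\end{equation}

\begin{algorithm}[ht]
\caption{Enumeration with polynomial subproblems}\label{alg:core}
\KwIn{Points $a_i$, weights $w_i$, cutoffs $C_i$, accuracy $\eta$}
\KwOut{A list of triples $(x,V,s)$}
Compute all tests and record the triple $(a_1,0,\Gamma)$\;
\For{each set $J$ in the sequence that Lemma~\ref{lem:walk} generates for the tests}{
 Update $B$, $P$, $s$ and $\rho$\;
 \If{$S\ne\emptyset$ and $B\ne\emptyset$}{
  Find $V'$ with $\min_BP\le V'\le\min_BP+\eta\Gamma$\;
  Find $x$ within distance $\eta\rho$ of a point $x'\in B$ with $P(x')\le V'$\;
  Record $(x,V'+c\eta\Gamma,s)$, where $c$ is a sufficiently large constant\;
 }
}
\end{algorithm}

\begin{lemma}\label{lem:core}
Assume {\rm(T)}. Algorithm~\ref{alg:core} runs in time $n^m\log^{O(1)}(n/\eta)$, and its output has the following properties.
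\begin{itemize}
\item[(i)] For every triple $(x,V,s)$ there is a set $S$ such that $\sum_{i\in S}w_i\|x-a_i\|^q\le V$, $s=\sum_{i\notin S}w_iC_i$, and $\|x-a_i\|=O(R_i)$ for $i\in S$.
\item[(ii)] For every admissible $t$, some triple satisfies $V+ts\le\min_yF_t(y)+O(\eta\Gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with the running time. There are $n\log^{O(1)}(1/\eta)$ tests in $m$ variables. By Lemma~\ref{lem:walk}, it suffices to show that one pass through the loop takes time $\log^{O(1)}(n/\eta)$. A step changes the status of one index $i$ only. We keep the partial sums and minima that make up \eqref{eq:state} in a balanced binary tree over the indices, so $O(\log n)$ nodes must be recomputed.

On $B$ we have $0\le P\le O(\Gamma)$, and $B$ lies in a cube of side $O(\rho)$ around a point $a_i$ with $R_i=\rho$. Hence $V'$ and $x$ are found by $O(\log(1/\eta))$ bisection steps, first on the value and then on the coordinates. Each step is a small computation, because $B$ has at most $|\cN|$ defining inequalities.

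Ad (i): By \eqref{eq:scaled}, $\sum_{i\in S}w_i\|x'-a_i\|^q\le P(x')\le V'$. For $i\in S$ we have $\|x'-a_i\|=O(R_i)$ and $\rho\le R_i$. Replacing $x'$ by $x$ thus changes $\|x'-a_i\|^q$ by $O(\eta C_i)$, and the term $c\eta\Gamma$ covers the total change.

Ad (ii): Let $y$ minimize $F_t$, and let $J$ be the set of tests that hold at $(y,t)$. This set is visited. If $i\in S$, then $y\in B_{i,j(i)}$ and
\[
 P_{i,j(i)}(y)\le\min\{\|y-a_i\|^q,tC_i\}+\eta C_i.
\]
If $i\notin S$, then either $\|y-a_i\|^q>C_i\ge tC_i$, or $y$ lies in some $B_{ij}$ and $tC_i<P_{ij}(y)$. In both cases $tC_i\le\min\{\|y-a_i\|^q,tC_i\}+\eta C_i$. Summation gives $P(y)+ts\le F_t(y)+\eta\Gamma$. If $S\neq\emptyset$, the triple recorded for $J$ has the required property, since $y\in B$. If $S=\emptyset$, the triple from line~1 has it.
\end{proof}

\begin{theo}\label{thm:fixed}
Assume {\rm(T)}. An $\eps$-solution of \eqref{lim}, and in particular of {\rm(Bar$_C$)}, can be computed deterministically in time $n^k\log^{O(1)}(n/\eps)$.
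\end{theo}

\begin{proof}
Let $x^*$ be optimal, with value $F^*$, and compute $U=\min_jF(a_j)$ in time $O(n^2)$. If $a_j$ is a point of $\cA$ closest to $x^*$, then $\|a_j-a_i\|\le2\|x^*-a_i\|$ for all $i$. Hence $F^*\le U\le2^qF^*$, and we may assume $U>0$.

Replace each $C_i$ by $\min\{C_i,2U/w_i\}$. The new objective function $F'$ satisfies $F'\le F$, and $F'(x)=F(x)$ whenever $F'(x)<2U$. Moreover, now $\Gamma\le2^{q+1}nF^*$. Run Algorithm~\ref{alg:core} with $t=1$ and with $\eta$ a small constant multiple of $\eps/n$. By Lemma~\ref{lem:core}, the triple with the smallest $V+s$ satisfies
\[
 F'(x)\le V+s\le(1+\eps)F^*<2U.
\]
Therefore $F(x)=F'(x)\le(1+\eps)F^*$.
\end{proof}

\begin{remark}
For a polyhedral norm and $q=1$ there is a table of constant length with $\eta=0$ and linear $P_j$. The minimization of $P$ over $B$ is then a linear program of constant size. So \eqref{lim} is solved exactly in time $O(n^k\log n)$.
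\end{remark}

\section{Solving Bar$_C$ for all values of $C$}\label{sec:allC}

The procedure of \cite{MSS22} for computing $g$ relies on exact solutions of (Bar$_C$). We use Algorithm~\ref{alg:core} with variable $t$ instead. It has to be run on several scales, and we control their total cost by the usual device of contracting short edges of a minimum spanning tree.

\begin{theo}\label{thm:all}
Assume {\rm(T)}. In time $n^{k+1}\log^{O(1)}(n/\eps)$ one can compute deterministically a partition of $(0,\infty)$ into at most $n+1$ intervals and, for each interval, a point $x$ and numbers $V,s$ such that
\[
 g(C)\le f_C(x)\le V+sC\le(1+\eps)\,g(C)\qquad\text{for all $C$ in the interval.}
\]
\end{theo}

\begin{proof}
We may assume $n\ge2$. Call $(x,V,s)$ a \emph{certificate} if $s\in\{0,\dots,n\}$ and some $n-s$ points $a\in\cA$ satisfy $\sum_a\|x-a\|^q\le V$. Then $f_C(x)\le V+sC$ for all $C$. It suffices to produce certificates such that, for each $C$, one of them has $V+sC\le(1+\eps)g(C)$. We then keep the smallest $V$ for every slope $s$ and return the lower envelope of these lines.

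\emph{Points of $\cA$.} For each $a\in\cA$ we sort the distances from $a$ and form the $n+1$ certificates given by their partial sums. The lower envelope of their lines is $C\mapsto f_C(a)$. This takes time $O(n^2\log n)$.

\emph{Large cutoffs.} Put $r_0=n\diam(\cA)$. Since $\cZ^*<r_0^q$, we have $g(C)=\cZ^*$ for $C\ge r_0^q$. Apply Theorem~\ref{thm:fixed} with the cutoff $2r_0^q$. The resulting point $x$ has value below $2r_0^q$, so none of its terms is cut off. The certificate $(x,f(x),0)$ serves all $C\ge r_0^q$.

\emph{The remaining scales.} Let $r=2^{-j}r_0$ with $j\ge0$, and let $(r/2)^q<C\le r^q$. Every $x$ has distance at least $\diam(\cA)/2\ge r/(2n)$ from some point of $\cA$. Hence
\begin{equation}\label{eq:glower}
 g(C)\ge(r/(2n))^q.
\end{equation}
Let $\eta$ be a small constant multiple of $\eps n^{-q-2}$, and fix a minimum spanning tree of $\cA$. The tree edges of length at most $\eta r$ divide $\cA$ into clusters. Replace each cluster by one of its points, weighted with the size of the cluster, and let $\tilde f_C$ be the resulting objective function. Every point moves by at most $n\eta r$, so $|\tilde f_C-f_C|\le qn^2\eta r^q$.

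Call a cluster \emph{busy} if it is left by a tree edge of length at most $3r$. By the cut property of minimum spanning trees, a cluster that is not busy has distance more than $3r$ from all other points. If there are busy clusters, we run Algorithm~\ref{alg:core} on their representatives, with $C_i=r^q$ and variable $t$. By Lemma~\ref{lem:core}(i), each triple becomes a certificate if we add $O(n^2\eta r^q)$ to $V$ and take as slope the number of points outside the clusters in $S$.

Let $y$ minimize $\tilde f_C$. Suppose first that $y$ is within distance $r$ of a busy representative. Then all clusters that are not busy are cut off at $y$, and Lemma~\ref{lem:core}(ii) applies with $t=C/r^q$. Otherwise at most one representative is within distance $r$ of $y$. Then $\tilde f_C(b)\le\tilde f_C(y)$ for some representative $b\in\cA$, and we use the certificates of $b$. In both cases some certificate satisfies
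\[
 V+sC\le g(C)+O(n^2\eta r^q)\le(1+\eps)g(C),
\]
where the last step is \eqref{eq:glower}.

\emph{Running time.} Let $n_r\le n$ be the number of busy clusters on scale $r$. The length of a given tree edge lies in $(\eta r,3r]$ for $O(\log(n/\eps))$ scales only. So the scales with $n_r>0$ can be read off from the tree, and $\sum_rn_r=O(n\log(n/\eps))$. Each of these scales costs $O(n)+n_r^{k+1}\log^{O(1)}(n/\eps)$, and $\sum_rn_r^{k+1}\le n^k\sum_rn_r$.
\end{proof}

\begin{remark}
For $\ell_p$-norms with rational $p,q$ and integer data of $L$ bits, both algorithms can be run on a word RAM at an extra factor $L^{O(1)}$. All distances, radii and coefficients may be rounded to dyadic numbers with $(L+\log(n/\eps))^{O(1)}$ bits. Sums of $n$ such numbers have the same order of length, and small computations have polynomial bit complexity \cite{BPR06}.
\end{remark}

\section{Comparing Bar$_C$ with satisfiability}\label{sec:lower}

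In this section the norm is Euclidean and $q=1$. SETH \cite{IP01} states that for every $\kappa>0$ there is an $\omega$ such that the satisfiability of formulas with $v$ variables and clauses of at most $\omega$ literals cannot be decided in time $O(2^{(1-\kappa)v})$.

Quadratic lower bounds for planar problems have usually been based on the 3SUM hypothesis, which was recently refuted \cite{AV26}. Fischer \cite{Fis26} recovers many of them from a hypothesis on arithmetic progressions. We reduce from satisfiability directly, using Chinese remaindering. For other geometric problems this tool has been used in \cite{Che18,SXY26}.

We encode an assignment as a pair $z=(y,t)\in\R^k\times\R$, where $y$ is the location of the facility and $C_0+t$ is the cutoff, with $C_0$ very large. A point at distance about $C_0$ from the origin contributes a concave kink to the objective function, and we use these kinks to test the clauses. Their concavity is balanced by points closer to the origin. The main difficulty is that, without weights, these closer points do not give an exactly quadratic function. Lemma~\ref{lem:correct} cancels the terms of higher order.

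Fix $0<\delta\le\frac12$ and put
\[
 m=k+1,\qquad\gamma=\delta/m,\qquad D=\lceil6/\gamma\rceil,\qquad\lambda=\lceil4/\gamma\rceil.
\]
Let a formula with $v$ variables and nonempty clauses of at most $\omega$ literals be given. It has $v^{O(1)}$ distinct clauses. From now on $v\to\infty$, and constants may depend on $k$, $\delta$ and $\omega$.

\subsection*{Encoding the assignments}

For a nonzero $u\in\Z^k$ of integer length define the integer linear form
\[
 L_u(z)=\langle u,y\rangle-|u|\,t.
\]
For $h\in\Z^{k-1}$ the vector $u(h)=(2h,|h|^2-1)$ has length $|h|^2+1$. The coefficient vector of $L_{u(h)}$ is the image of $(1,h,|h|^2)$ under a fixed invertible linear map. Let $h^0,\dots,h^k$ be the vectors $0,e_1,\dots,e_{k-1},-e_1$. Then the forms $L^i=L_{u(h^i)}$ are linearly independent. The same is true of the forms $L_{u(h+Mh^i)}$, $0\le i\le k$, for any $h$ and any $M\neq0$. Choose $b_0,\dots,b_k\in\Z^m$ and an integer $\Delta\ne0$ with $L^i(b_i)=\Delta$ and $L^i(b_l)=0$ for $l\ne i$.

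Let $\beta=\lceil2\log_2v\rceil$. By the prime number theorem there are disjoint sets $\Pi_0,\dots,\Pi_k$, each consisting of $\lceil v/(m\lambda\beta)\rceil$ primes between $2^\beta$ and $2^{\beta+1}$. Let $M_i$ be the product of the primes in $\Pi_i$, so that $M_i=2^{v/(m\lambda)+o(v)}$. For each \emph{level} $j\in\{0,\dots,\lambda-1\}$ and each of the chosen primes $\pi$ we introduce a \emph{block} $r_{j,\pi}\in\{0,\dots,2^\beta-1\}$. The blocks have at least $v$ bits in total, and we assign the variables to distinct bits.

We say that $u$ \emph{reads} the block $r_{j,\pi}$, where $\pi\in\Pi_i$, if $L_u\equiv L^i\pmod\pi$ coefficientwise. Let $X$ be a set of at most $\max\{D,\omega\}$ blocks, and let $M_X=v^{O(1)}$ be the product of the distinct primes that occur in $X$. By the Chinese remainder theorem there is an $h_X\in\{0,\dots,M_X-1\}^{k-1}$ with $h_X\equiv h^i\pmod\pi$ for every such prime $\pi\in\Pi_i$. The $m$ vectors $u(h_X+M_Xh^l)$, $0\le l\le k$, then read all blocks in $X$, and their forms are linearly independent.

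We form a family $\cU$ of vectors, with repetitions. It contains these $m$ vectors for every $X$. For $X=\emptyset$ they are the \emph{basis vectors} $u(h^l)$. For every clause it contains one more \emph{clause vector}, which reads the blocks of the clause. Finally we add the images of all these members under all nontrivial signed permutations of the coordinates. The size of $\cU$ and the norms of all $L_u$ are bounded by an integer $H=v^{O(1)}$. By symmetry, with $Q=\sum_{u\in\cU}|u|^2$,
\begin{equation}\label{eq:sym}
 \sum_{u\in\cU}L_u(z)^2=\frac Qk|y|^2+Qt^2,\qquad\sum_{u\in\cU}L_u(z)=-t\sum_{u\in\cU}|u|.
\end{equation}

Given values of the blocks, put
\[
 z_j=\sum_{i=0}^k\sum_{\pi\in\Pi_i}r_{j,\pi}\frac{M_i}{\pi}\,b_i,\qquad z=\sum_{j=0}^{\lambda-1}\sigma^jz_j.
\]
Here $\sigma=8HB+1$, where $B=\Theta(v\max_iM_i)$ is an integer upper bound for all $|z_j|$. Let $G\subseteq\Z^m$ be the set of all these points $z$, and put
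\[
 Y=\sigma^\lambda=2^{v/m+o(v)}.
\]
On $G$ we have $|z|\le Y$ and $|L_u(z)|\le Y$.

Every integer $s$ has a unique expansion $s=\sum_jd_j(s)\sigma^j$ with integer digits $|d_j(s)|<\sigma/2$. For $\pi\in\Pi_i$ let $\hat r_{j,\pi}(s)\in\{0,\dots,\pi-1\}$ be the solution $r$ of $\Delta(M_i/\pi)\,r\equiv d_j(s)\pmod\pi$. For $z\in G$ we have $d_j(L_u(z))=L_u(z_j)$, and therefore
\begin{equation}\label{eq:read}
 \hat r_{j,\pi}(L_u(z))=r_{j,\pi}\qquad\text{if $u$ reads $r_{j,\pi}$.}
\end{equation}

Each member $u$ of $\cU$ receives a nonempty set $T_u\subseteq\Z\cap[-Y,Y]$. For the basis vector $u(h^i)$ it is $L^i(G)$. For a clause vector it consists of those $s$ for which the values $\hat r_{j,\pi}(s)$ of the blocks of the clause are less than $2^\beta$ and satisfy the clause. For all other members it is $\Z\cap[-Y,Y]$. Since $L^i(z)$ depends only on the blocks with $\pi\in\Pi_i$, all these sets can be listed in time $Y^{1+o(1)}$. Define
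\[
 E(z)=\sum_{u\in\cU}\dist(L_u(z),T_u)^2\qquad(z\in\R^m).
\]

\begin{lemma}\label{lem:E}
\begin{itemize}
\item[(i)] If the formula is satisfiable, then $E(z)=0$ for some $z\in G$.
\item[(ii)] $\dist(z,G)^2=O(E(z))$ for all $z\in\R^m$.
\item[(iii)] If the formula is not satisfiable, then $E(z)=\Omega(H^{-2})$ for all $z\in\R^m$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:read}. For (ii), the forms $L^i$ are a fixed basis and depend on disjoint sets of blocks. In these coordinates $G$ is thus the product of the sets $L^i(G)$.

For (iii), let $z'\in G$ be closest to $z$. Its assignment violates some clause, so $\dist(L_u(z'),T_u)\ge1$ for the corresponding clause vector. If $|z-z'|\le1/(2H)$, then $\dist(L_u(z),T_u)\ge\frac12$. Otherwise we apply (ii).
\end{proof}

\subsection*{Cancelling the terms of higher order}

Put $R=\lceil Y^{1+\gamma}\rceil$ and $Y_1=\lceil Y^{1+\gamma/4}\rceil$. We show that, near $G$, a sufficiently flat polynomial can be matched by functions of the single numbers $L_u(z)$. The construction glues tangent planes on several scales, in the spirit of Whitney's extension theorem \cite{Whi34}.

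\begin{lemma}\label{lem:correct}
Let $\Psi(y)$ be a polynomial whose monomials have degrees $d\in\{3,\dots,D\}$ and rational coefficients with $v^{O(1)}$ bits and absolute value at most $v^{O(1)}R^{2-d}$. For large $v$ there are $C^2$-functions $\varphi_u:\R\to\R$, $u\in\cU$, with $|\varphi_u'|\le Y$ and $|\varphi_u''|\le1$, such that
\[
 \Big|\Psi(y)-\sum_{u\in\cU}\varphi_u(L_u(z))\Big|\le E(z)\qquad\text{for all $z=(y,t)$ with }|y|\le Y_1.
\]
At any integer in $[-Y,Y]$, the values of $\varphi_u$ and $\varphi_u'$ can be computed in time $v^{O(1)}$.
\end{lemma}

\begin{proof}
Regard $\Psi$ as a function on $\R^m$. For $z\in G$ let $z^{[j]}=\sum_{l\ge j}\sigma^lz_l$, and let $\Psi_j$ be the affine function tangent to $\Psi$ at $z^{[j]}$. Then $z^{[0]}=z$, $z^{[\lambda]}=0$ and $\Psi_\lambda=0$. Hence, for $w\in\R^m$,
\begin{equation}\label{eq:telescope}
 \Psi_0(w)=\sum_{j=0}^{\lambda-1}\big(\Psi_j(w)-\Psi_{j+1}(w)\big)=\sum_{j=0}^{\lambda-1}\big(c_j+\langle c_j',w-z^{[j]}\rangle\big),
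\end{equation}
where $c_j=\Psi(z^{[j]})-\Psi_{j+1}(z^{[j]})$ and $c_j'=\nabla\Psi(z^{[j]})-\nabla\Psi(z^{[j+1]})$.

Expand $c_j$ and $c_j'$ as polynomials in the blocks. There are $v^{O(1)}$ terms, each involving at most $D$ blocks, all of level at least $j$. Every term of $c_j$ has at least two factors of level $j$, and every term of $c_j'$ has at least one. For block values below $2^{\beta+1}$, a factor of level $l$ has size at most $v^{O(1)}\sigma^{l+1}\le v^{O(1)}Y$. As $d\ge3$, the terms of $c_j$ are at most $v^{O(1)}\sigma^{2j+2}Y/R$, and those of $c_j'$ are at most $v^{O(1)}\sigma^{j+1}Y/R$. Note that $\sigma^2Y/R\le Y^{2/\lambda-\gamma}\le Y^{-\gamma/2}$.

A term of $c_j'$ contributes to \eqref{eq:telescope} a monomial in the blocks times a linear form in $w-z^{[j]}$. Write this linear form in the basis given by the $m$ members of $\cU$ that read the blocks of the monomial. By Cramer's rule, this enlarges the coefficients by a factor of at most $v^{O(1)}$. We conclude that $\Psi_0(w)$ is a sum of $v^{O(1)}$ expressions
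\begin{equation}\label{eq:term}
 \mu(r)\big(\alpha+\alpha'L_u(w-z^{[j]})\big).
\end{equation}
Here $\mu$ is a monomial in blocks of level at least $j$, all of which are read by $u$. The list of the data $(j,u,\mu,\alpha,\alpha')$ does not depend on $z$. For all block values below $2^{\beta+1}$ we have
\[
 |\mu(r)\alpha|\le\vartheta\sigma^{2j},\qquad|\mu(r)\alpha'|\le\vartheta\sigma^j,\qquad\text{where }\vartheta=v^{O(1)}Y^{-\gamma/2}.
\]

Fix a piecewise polynomial $C^2$-function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. To the expression \eqref{eq:term} we assign the function
\[
 \psi(s)=\sum_{\nu\in\Z}\chi(s\sigma^{-j}-\nu)\,\mu\big(\hat r(\nu\sigma^j)\big)\big(\alpha+\alpha'(s-\nu\sigma^j)\big).
\]
At most one summand is nonzero at any $s$, so $|\psi'|=O(\vartheta\sigma^j)$ and $|\psi''|=O(\vartheta)$. Let $\varphi_u$ be the sum of the functions $\psi$ that belong to $u$. Since $Y$ is exponential in $v$, the bounds on $\varphi_u'$ and $\varphi_u''$ hold for large $v$. The claim on evaluation is clear from the formula.

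Let $z\in G$. Then $L_u(z^{[j]})=\nu\sigma^j$ for an integer $\nu$, and this number has the same digits as $L_u(z)$ on all levels from $j$ on. So $\mu(\hat r(\nu\sigma^j))=\mu(r)$ by \eqref{eq:read}. Also, $|L_u(z)-\nu\sigma^j|<\sigma^j/8$ by the choice of $\sigma$. For $w$ near $z$, the value $\psi(L_u(w))$ therefore equals \eqref{eq:term}, and $\sum_u\varphi_u(L_u(w))=\Psi_0(w)$.

Consequently $\Psi-\sum_u\varphi_u\circ L_u$ and its gradient vanish on $G$. On the convex set $\{|y|\le Y_1\}$, which contains $G$, its Hessian has norm at most $v^{O(1)}(Y_1/R+\vartheta)=o(1)$. By Taylor's theorem the difference is at most $o(1)\dist(z,G)^2$, and Lemma~\ref{lem:E}(ii) completes the proof.
\end{proof}

\subsection*{Placing the points}

\begin{lemma}\label{lem:instance}
In time $Y^{1+\gamma+o(1)}$ one can construct a multiset of $n=Y^{1+\gamma+o(1)}$ points, and a quadratic polynomial $\kappa(t)$, with the following property for $C_0=Y^4$. The quantity
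\[
 \min\{g(C_0+t)-\kappa(t):\ t\in\Z,\ |t|\le Y\}
\]
is at most $o(1)$ if the formula is satisfiable, and at least $2$ otherwise. All points have norm $O(C_0)$.
\end{lemma}

\begin{proof}
Choose a multiple $\Lambda=v^{O(1)}$ of $k(k-1)$ with $\Lambda\ge\max\{4,H\}$. By Lemma~\ref{lem:E}(iii) we can take it so large that $(\Lambda/2-1)E\ge3$ everywhere in the unsatisfiable case.

\emph{The inner points.} Take $K=\Lambda QR/(k(k-1))$ copies of each of the $2k$ points $\pm Re_i$. The sum of their distances to $y$ is $\Phi(y)=KR\,\Phi_1(y/R)$, where $\Phi_1(y)=\sum_i(|y-e_i|+|y+e_i|)$. Near the origin $\Phi_1$ is analytic with rational Taylor coefficients, and $\Phi_1(y)=2k+(k-1)|y|^2+O(|y|^4)$. Taylor expansion to degree $D$ gives
\begin{equation}\label{eq:inner}
 \Phi(y)=2kKR+\frac{\Lambda Q}{k}|y|^2+\Psi(y)+o(1)\qquad\text{for }|y|\le Y_1,
\end{equation}
with $\Psi$ as in Lemma~\ref{lem:correct}. Indeed, the remainder is $O(KR(Y_1/R)^{D+1})\le v^{O(1)}Y^{2+2\gamma-9/2}$. Let $\varphi_u$ be the functions provided by that lemma.

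\emph{The penalty functions.} Write $[\,\cdot\,]$ for a nearest integer, and put
\[
 W_u(s)=\min_{\tau\in T_u}\Big\{\Lambda(s-\tau)^2-\varphi_u(\tau)-[\varphi_u'(\tau)](s-\tau)\Big\}.
\]
Clearly $W_u(s)\le-\varphi_u(s)$ for $s\in T_u$. With $d=|s-\tau|$, the expression in braces is at least $-\varphi_u(s)+(\Lambda-\frac12)d^2-\frac d2$, because $|\varphi_u''|\le1$. Since $\frac d2\le\frac\Lambda4d^2+\frac1{4\Lambda}$, we get
\[
 W_u(s)\ge-\varphi_u(s)+\frac\Lambda2\dist(s,T_u)^2-\frac1{4\Lambda}.
\]
Let $W(z)=\Psi(y)+\sum_uW_u(L_u(z))$. Lemma~\ref{lem:correct} now shows, for $|y|\le Y_1$, that
\begin{equation}\label{eq:W}
 W(z)\le0\ \text{ if }E(z)=0,\qquad\text{and}\qquad W(z)\ge(\Lambda/2-1)E(z)-\tfrac14\ \text{ in all cases.}
\end{equation}

\emph{The outer points.} The function $\widetilde W_u(s)=W_u(s)-\Lambda s^2+3\Lambda Ys$ is a minimum of at most $2Y+1$ affine functions with integer slopes in $[0,6\Lambda Y]$. Put $Y_2=2HY_1$. For $|s|\le Y_2$ we can therefore write
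\[
 \widetilde W_u(s)=\widetilde W_u(Y_2)+\sum_l\min\{s-\tau_{u,l},0\}
\]
with at most $6\Lambda Y$ numbers $\tau_{u,l}\in[-Y_2,Y_2]$, repetitions allowed. They are found by computing a lower envelope of lines. For each of them take $|u|$ copies of the point
\[
 a=-\Big(C_0-\frac{\tau_{u,l}}{|u|}\Big)\frac u{|u|}.
\]
Altogether this gives $n_1\le Yv^{O(1)}$ points. For $|y|\le Y_1$ and $|t|\le Y$ we have $|L_u(z)|\le Y_2$ and
\[
 \min\{|y-a|,C_0+t\}=C_0+t+\frac1{|u|}\min\{L_u(z)-\tau_{u,l},0\}+O(Y_1^2/C_0).
\]
The errors add up to $o(1)$, and no inner point is cut off. We sum over all points and use \eqref{eq:sym} and \eqref{eq:inner}. The multiples of $|y|^2$ cancel, and we obtain
\begin{equation}\label{eq:total}
 f_{C_0+t}(y)=\kappa(t)+W(y,t)+o(1)\qquad\text{for }|y|\le Y_1,\ |t|\le Y,
\end{equation}
where
\[
 \kappa(t)=2kKR+n_1(C_0+t)-\sum_u\widetilde W_u(Y_2)-\Lambda Qt^2-3\Lambda Yt\sum_u|u|.
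\]

\emph{Locations with $|y|>Y_1$.} We show that they are worse than $y=0$. For $|y|=Y_1$ the expansion of $\Phi_1$ and $Q\ge k$ give $\Phi(y)-\Phi(0)\ge\Lambda Y_1^2/2$. By convexity,
\[
 \Phi(y)-\Phi(0)\ge\Lambda Y_1|y|/2>n_1|y|\qquad\text{for }|y|\ge Y_1.
\]
If $|y|\le C_0/2$, no inner point is cut off, and each outer point saves at most $|y|$ compared with the origin. So $f_{C_0+t}(y)>f_{C_0+t}(0)$. If $|y|>C_0/2$, the inner points alone cost at least $2kKC_0/3$. This exceeds $2kKR+2n_1C_0\ge f_{C_0+t}(0)$, because $R=o(C_0)$ and $n_1=o(K)$.

The claim now follows from \eqref{eq:W}, \eqref{eq:total}, Lemma~\ref{lem:E}(i) and the choice of $\Lambda$. The number of points is $n=2kK+n_1=Y^{1+\gamma+o(1)}$, and all computations are on rational numbers with $v^{O(1)}$ bits.
\end{proof}

\begin{theo}\label{thm:lower}
Assume SETH, and let $k\ge2$ and $\delta>0$. Consider {\rm(Bar$_C$)} with Euclidean distances and $q=1$, for $n$ distinct points with integer coordinates of size $O(n^9)$. Let $\eps=n^{-6}$.
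\begin{itemize}
\item[(i)] Given at most $n$ cutoff values, no algorithm approximates $g$ at all of them within a factor $1+\eps$ in time $O(n^{k+1-\delta})$.
\item[(ii)] Given one cutoff value $C$, no algorithm approximates $g(C)$ within a factor $1+\eps$, or finds an $\eps$-solution, in time $O(n^{k-\delta})$.
\end{itemize}
\end{theo}

\begin{proof}
We may assume $\delta\le\frac12$. Part (ii) follows from (i), since an algorithm for (ii) can be called $n$ times and $f_C$ can be evaluated at a given point in nearly linear time.

For (i), take the instance of Lemma~\ref{lem:instance}. For large $v$ we have $2Y+1\le n\le Y^2$. Move the points to distinct points of the grid $Y^{-5}\Z^k$, each by a distance $O(nY^{-5})$. This changes $g$ by $O(n^2Y^{-5})=o(1)$. For the $2Y+1$ cutoffs $C_0+t$ we have $g\le2nC_0\le2n^5$, so a relative error $\eps$ is an absolute error $o(1)$. The approximate values thus decide satisfiability. Multiplying all points and cutoffs by $Y^5$ makes the coordinates integers of size $O(n^9)$.

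An algorithm as in (i) would therefore decide satisfiability in time
\[
 Y^{(1+\gamma)(m-\delta)+o(1)}=2^{(1+\gamma)(1-\gamma)v+o(v)}=2^{(1-\gamma^2)v+o(v)},
\]
which includes the time for the construction. As $\gamma$ does not depend on $\omega$, this contradicts SETH.
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

The following table collects the running times, with powers of $\log(n/\eps)$ omitted. Recall that $h(n)=\Omega(n)$.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{MSS22} & under (T) & lower bound under SETH\\
 & any norm & Theorems~\ref{thm:fixed} and~\ref{thm:all} & $\ell_2$, $q=1$, Theorem~\ref{thm:lower}\\
\hline
one value of $C$ & $n^kh(n)$ & $n^k$ & $n^{k-o(1)}$\\
\hline
all values of $C$ & $n^{k+1}h(n)$ & $n^{k+1}$ & $n^{k+1-o(1)}$\\
\hline
\end{tabular}
\end{center}

For the Euclidean Weber problem with cutoff, the exponents in the last two columns agree. Theorem~\ref{thm:fixed} also covers individual cutoffs, a case for which \cite{MSS22} asked for improved algorithms.

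Three limitations remain. First, Theorem~\ref{thm:known} applies to every norm, whereas we need property (T). We do not know whether the factor $h(n)$ can be avoided for an arbitrary norm. Second, the lower bound is proved only for $\ell_2$ and $q=1$, and only at an accuracy that is polynomially small in $n$. It does not rule out faster algorithms for other distances or for constant $\eps$. Third, our bounds are asymptotic. The powers of the logarithm come from general real algebraic geometry and are large, and we have not carried out computational experiments. It would be interesting to find a practical version for the Euclidean plane, where the circles can be swept directly.

\end{document}
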